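# A short proof of consistency for Gaussian mixtures with uniform noise under separation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Coretto (2022) established strong consistency of a constrained maximum likelihood estimator for univariate mixtures of a fixed number of Gaussian components and one uniform component, with all scales bounded below by $\exp(-n^d)$, $0<d<1$. That proof rests on a theorem of Tanaka and Takemura (2006), whose own proof is long. We give a short, self-contained argument based on rounding the parameters to a grid, Markov's inequality and Fatou's lemma. It applies to iid samples from any mixture in the model that satisfies the separation and noise proportion constraints. Mixing proportions may vanish, and the generating mixture may have redundant components. Under the same assumptions, the squared Hellinger error of the fitted density is almost surely $O(n^{d-1})$.

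**Keywords** Mixture models · Noise component · Constrained maximum likelihood · Strong consistency · Hellinger distance

## 1 Introduction

This paper concerns maximum likelihood (ML) estimation of a univariate Gaussian mixture in which an extra uniform component accounts for outliers. Such models go back to Banfield and Raftery (1993), and their ML theory was developed by Coretto and Hennig (2011). Coretto (2022) studied a version in which a separation constraint keeps the uniform component in one tail. Since the likelihood is unbounded (Day 1969), his estimator also requires every scale to be at least $\exp(-n^d)$. His main theoretical result, Proposition 2, says that this estimator is strongly consistent.

Coretto's proof checks regularity conditions and then invokes Theorem 2 of Tanaka and Takemura (2006), which contains the difficulty. That theorem covers general location-scale mixtures, provided that the true density cannot be written with fewer components. Its proof first establishes a uniform gap in expected log-likelihood between the true density and all smaller mixtures. It then bounds narrow components by step functions, refines a covering of the parameter space several times, and counts the observations in short intervals. The theorems of Wald (1949) and Redner (1981) handle the remaining compact set. Much of this work is already present for purely uniform mixtures (Tanaka and Takemura 2005). The proofs of Chen et al. (2008) and Chen (2017) for penalized Gaussian mixtures also count the observations near narrow components.

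Another line of work bounds likelihood ratios through the Hellinger distance (van de Geer 1993; Wong and Shen 1995). Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001) applied it to Gaussian mixture sieves. Tanaka and Takemura (2006, Sect. 1) remark that these sieve results do not apply directly to their problem, because their constrained parameter sets are not compact.

We show that the most elementary form of the Hellinger method is nevertheless enough. On an interval containing the sample, all very distant or very wide components lie below one small constant. Every other component lies below a slightly inflated copy of itself with parameters on a grid. Thus $\exp(O(n^d))$ functions majorize the whole constrained model, and a union bound finishes the probabilistic part of the proof. Narrow components need no separate treatment, and the same rounding rule serves the Gaussian and the uniform densities. We use no entropy theorem, law of large numbers or earlier consistency theorem.

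The ingredients have precedents. Applying Markov's inequality to the square root of a likelihood ratio, and passing to upper brackets, are standard devices of sieve theory (see Wong and Shen 1995). Brackets made of inflated Gaussian densities appear in Genovese and Wasserman (2000). Bounding remote components by a constant, and sorting components by their limits along a subsequence, both appear in Tanaka and Takemura (2006). Our contribution is to combine these ideas into a direct proof.

Section 2 describes the model, Sect. 3 states the results, and Sect. 4 comments on their scope. The proofs are collected in the Appendix.

## 2 Gaussian mixtures with uniform noise in one tail

Fix $G\ge1$, let $\phi(x;\mu,\sigma)$ be the Gaussian density with mean $\mu$ and standard deviation $\sigma$, and let $I_A$ be the indicator of $A$. The model is

$$f(x;\theta)=\pi_0\frac{I_{[\beta_1,\beta_2]}(x)}{\beta_2-\beta_1}+\sum_{g=1}^G\pi_g\,\phi(x;\mu_g,\sigma_g).\tag{1}$$

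The vector $\theta=(\pi_0,\beta_1,\beta_2,\pi_1,\mu_1,\sigma_1,\dots,\pi_G,\mu_G,\sigma_G)$ ranges over the set $\Theta$ defined by $\pi_g\ge0$, $\sum_{g=0}^G\pi_g=1$, $\beta_1<\beta_2$ and $\sigma_g>0$.

Given $\gamma>0$ and $\pi_{\max}\in(0,1]$, the right separation constraint and the noise proportion constraint are

$$\mu_g+\gamma\sigma_g\le\beta_1\quad(g=1,\dots,G),\tag{RS}$$

$$\pi_0\le\pi_{\max}.\tag{NPR}$$

Left separation, $\beta_2\le\mu_g-\gamma\sigma_g$, reduces to (RS) by the reflection $x\mapsto-x$, so all our results hold for it as well.

To treat the components alike, define their locations and scales by

$$m_0=\frac{\beta_1+\beta_2}{2},\qquad s_0=\frac{\beta_2-\beta_1}{\sqrt{12}},\qquad (m_g,s_g)=(\mu_g,\sigma_g)\quad(g\ge1).$$

Let $k_0=I_{[-\sqrt3,\sqrt3]}/\sqrt{12}$, and for $g\ge1$ let $k_g$ be the standard Gaussian density. After this invertible linear change of parameters, (1) reads

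$$f(x;\theta)=\sum_{g=0}^G\pi_g\,p_g(x;m_g,s_g),\qquad p_g(x;m,s):=\frac1s\,k_g\Big(\frac{x-m}{s}\Big).$$

## 3 Estimation

Let $X_1,X_2,\dots$ be iid with density $f_*=f(\cdot;\theta^*)$, where $\theta^*\in\Theta$, and write $L_n(\theta)=\sum_{i=1}^n\log f(X_i;\theta)$. Fix $0<d<1$. The estimator $\hat\theta_n$ of Coretto (2022) is any maximizer of $L_n$ over

$$\Theta_n:=\{\theta\in\Theta:\ \text{(RS) and (NPR) hold, and } s_g\ge\exp(-n^d)\text{ for }g=0,\dots,G\}.$$

Different parameters can give the same density, so consistency is expressed through the classes

$$h(\theta):=\{\theta'\in\Theta: f(x;\theta')=f(x;\theta)\text{ for all }x\}.$$

For sets $A,B\subset\Theta$, let $\operatorname{dist}(A,B)$ be the infimum of the Euclidean distances between their points. The squared Hellinger distance to the true density is

$$H^2(\theta):=\int\Big(\sqrt{f(x;\theta)}-\sqrt{f_*(x)}\Big)^2dx.$$

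The first two statements are Propositions 1 and 2 of Coretto (2022), with a rate added to the second.

**Proposition 1** *For every sample, $L_n$ has a maximizer in $\Theta_n$.*

**Proposition 2** *Let $\theta^*\in\Theta$ satisfy (RS) and (NPR). With probability one, every sequence of maximizers $\hat\theta_n$ satisfies $H^2(\hat\theta_n)=O(n^{d-1})$ and*

$$\operatorname{dist}\big(h(\hat\theta_n),h(\theta^*)\big)\le\operatorname{dist}\big(\{\hat\theta_n\},h(\theta^*)\big)\longrightarrow0.$$

Proposition 2 follows at once from one probabilistic and one deterministic fact. Neither involves (RS) or (NPR).

**Proposition 3** *Let $\theta^*\in\Theta$, and let $c_n\in(0,1]$ be a nonrandom sequence. There is a constant $K$, depending only on $G$, such that with probability one, for all large $n$,*

$$L_n(\theta)-L_n(\theta^*)\le-nH^2(\theta)+K\log(n/c_n)\tag{2}$$

*simultaneously for all $\theta\in\Theta$ with $\min_g s_g\ge c_n$.*

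**Proposition 4** *Let $\theta^*\in\Theta$. If $\theta_n\in\Theta$ and $H^2(\theta_n)\to0$, then $\operatorname{dist}(\{\theta_n\},h(\theta^*))\to0$.*

All four statements are proved in the Appendix. The following remarks explain the hypotheses and are not used in the proofs.

**Remark 1** Coretto (2022) leaves implicit the assumption that $\theta^*$ satisfies (NPR). It is necessary. The density (1) is continuous if $\pi_0=0$, and otherwise it jumps by $\pm\pi_0/(\beta_2-\beta_1)$ exactly at $\beta_1$ and $\beta_2$. Hence $\pi_0$ is constant on each class $h(\theta)$, and $\operatorname{dist}(h(\hat\theta_n),h(\theta^*))\ge\pi_0^*-\pi_{\max}$.

**Remark 2** Coretto (2022) introduces the model with positive proportions, but allows zero proportions when maximizing the likelihood. We allow them throughout, as do Tanaka and Takemura (2006). To compare the conventions, let $\theta^*$ be as in Proposition 2, with all proportions positive. Recall that a finite mixture of univariate Gaussian distributions determines its mixing distribution (Teicher 1963).

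If the Gaussian components of $\theta^*$ are distinct, this fact and Remark 1 show that $h(\theta^*)$ consists of the $G!$ relabelings of $\theta^*$. Then $\hat\theta_n\to\theta^*$ up to labels, all maximizers eventually have positive proportions, and the two conventions agree.

If two Gaussian components of $\theta^*$ coincide, consistency requires zero proportions to be allowed. Almost surely some $X_j<\beta_1^*$. Merge the two components and multiply all proportions by $1-1/n$. Give the freed component proportion $1/n$, mean $X_j$ and scale $\exp(-n^d)$. For large $n$ this parameter lies in $\Theta_n$ and has log-likelihood at least $L_n(\theta^*)+n^d-O(\log n)$. By (2) with $c_n=1/n$, every member of $h(\hat\theta_n)$ then has a scale below $1/n$. But members of $h(\theta^*)$ with positive proportions have only the scales of $\theta^*$.

## 4 Conclusions and final remarks

Consistency of the constrained estimator has been reduced to inequality (2) and a subsequence argument. The same two facts give somewhat more. Let $\theta^*\in\Theta$, and let $c_n\in(0,1]$ be nonrandom with $\log(1/c_n)=o(n)$. Suppose that an estimator has scales at least $c_n$ and, almost surely, log-likelihood at least $L_n(\theta^*)-o(n)$. By Propositions 3 and 4, it is strongly consistent. This covers approximate maximizers, and any additional constraints that the generating parameter satisfies.

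Our results concern model (1) with fixed $G$. We have not reproved the theorem of Tanaka and Takemura (2006) for other component families, and we make no claim about whether an EM run reaches the required likelihood level.

## Appendix: Proofs of statements

We begin with two observations.

*A tail bound.* Both kernels satisfy $k_g(z)\le2/(1+z^2)$. For the uniform kernel this holds because $1/\sqrt{12}\le1/2$, and for the Gaussian kernel because $e^{z^2/2}\ge(1+z^2)/2$. Therefore

$$p_g(x;m,s)\le\frac{2s}{s^2+(x-m)^2}\le\min\Big\{\frac2s,\frac1{|x-m|}\Big\}.\tag{3}$$

*Limits along subsequences.* Every sequence in $\Theta$ has a subsequence along which each triple $(\pi_g,m_g,s_g)$ converges to some $(\bar\pi_g,\bar m_g,\bar s_g)\in[0,1]\times[-\infty,\infty]\times[0,\infty]$. For such a subsequence $\sum_{g=0}^G\bar\pi_g=1$, and we put

$$J:=\{g:\ |\bar m_g|<\infty,\ 0<\bar s_g<\infty\},\qquad\bar f:=\sum_{g\in J}\bar\pi_g\,p_g(\cdot;\bar m_g,\bar s_g).\tag{4}$$

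By (3), the density of a component $g\notin J$ tends to zero at every $x$, except possibly at $x=\bar m_g$ when $\bar s_g=0$.

**Proof of Proposition 1.** Take a sequence $\theta_j\in\Theta_n$ along which $L_n$ tends to its supremum, and pass to a subsequence as in (4). No $\bar s_g$ is zero and the kernels are upper semicontinuous, so $\limsup_jf(x;\theta_j)\le\bar f(x)$ for every $x$.

Define $\bar\theta$ by keeping all the limit proportions and the limit components in $J$. These inherit the constraints that involve only them. Give every other component scale one. If $0\notin J$, place the uniform component far enough to the right that (RS) holds for the Gaussian components in $J$. Then place the remaining Gaussian components far enough to the left that it holds for them too. Now $\bar\theta\in\Theta_n$ and $f(\cdot;\bar\theta)\ge\bar f$, so $\bar\theta$ is a maximizer. ∎

**Proof of Proposition 2.** For large $n$ we have $\theta^*\in\Theta_n$, and hence $L_n(\hat\theta_n)\ge L_n(\theta^*)$. Proposition 3 with $c_n=\exp(-n^d)$ gives, almost surely for all large $n$,

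$$H^2(\hat\theta_n)\le K\,\frac{n^d+\log n}{n}.$$

Apply Proposition 4, and note that $\hat\theta_n\in h(\hat\theta_n)$. ∎

**Proof of Proposition 3.** We round a single component (Step 1), majorize the model by a finite family (Step 2), and take a union bound over that family (Step 3).

*Step 1.* Let $\delta>0$, $|m'-m|\le\delta$ and $s+\delta\le s'\le s+2\delta$. We claim that

$$p_g(x;m,s)\le e^{3\delta/s}\,p_g(x;m',s')\quad\text{for all }x\text{ and }g.\tag{5}$$

Put $z=(x-m)/s$ and $z'=(x-m')/s'$. Then

$$|z'|\le\frac{s|z|+\delta}{s+\delta},$$

and the right side is a weighted average of $|z|$ and $1$. So $|z|\le\sqrt3$ implies $|z'|\le\sqrt3$, and convexity of the square gives $z'^2\le z^2+\delta/s$. Hence $k_g(z)\le e^{\delta/(2s)}k_g(z')$ for both kernels. Since $s'/s\le e^{2\delta/s}$, (5) follows.

*Step 2.* Let $C=18(G+1)$ and let $N\ge3$ be an integer. We construct a family $\mathcal U_N$ of at most $N^C$ nonnegative integrable functions such that, whenever $\min_gs_g\ge1/N$, some $u\in\mathcal U_N$ satisfies

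$$f(\cdot;\theta)\le u\ \text{ on }[-N,N],\qquad\int\big(u-f(\cdot;\theta)\big)^+\le\frac CN.\tag{6}$$

Set $\delta=N^{-2}$ and consider one term $t=\pi\,p_g(\cdot;m,s)$ of the mixture.

* If $|m|>2N^2$ or $s>2N^2$, let $v=\delta I_{[-N,N]}$. Then $t\le v$ on $[-N,N]$ by (3), and $\int v=2/N$.
* Otherwise choose integer multiples of $\delta$ with $\pi'\in[\pi,\pi+\delta]$, $m'\in[m,m+\delta]$ and $s'\in[s+\delta,s+2\delta]$, and let $v=e^{3/N}\pi'p_g(\cdot;m',s')$. Since $\delta/s\le1/N$, (5) gives $t\le v$ everywhere. Moreover,
$$\int(v-t)=e^{3/N}\pi'-\pi\le(e^{3/N}-1)+e\delta\le7/N.$$

The numbers $\pi',m',s'$ lie in $\delta\mathbb Z\cap[-3N^2,3N^2]$. For each $g$, therefore, at most $1+(6N^4+1)^3\le N^{18}$ functions $v$ can occur. Let $\mathcal U_N$ consist of the sums $v_0+\dots+v_G$, with one such function for each component. Adding the bounds for the $G+1$ terms gives (6).

*Step 3.* For $n\ge2$ take $N=\lceil n^2/c_n\rceil$, and write $\rho(u)=\int\sqrt{uf_*}$. Almost surely $f_*(X_i)>0$ for all $i$. By independence,

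$$R_n(u):=\prod_{i=1}^n\sqrt{u(X_i)/f_*(X_i)}$$

has expectation $\rho(u)^n$. Markov's inequality and the union bound give

$$\Pr\{R_n(u)>N^{C+1}\rho(u)^n\text{ for some }u\in\mathcal U_N\}\le\frac1N\le\frac1{n^2},$$

$$\Pr\Big\{\max_{i\le n}|X_i|>N\Big\}\le\frac{n\,\mathrm EX_1^2}{N^2}\le\frac{\mathrm EX_1^2}{n^3}.$$

By the Borel–Cantelli lemma, almost surely neither event occurs once $n$ is large enough.

Fix such an $n$ and any $\theta$ with $\min_gs_g\ge c_n$. Write $f=f(\cdot;\theta)$. Since $c_n\ge1/N$, we can choose $u$ as in (6). From $\sqrt u\le\sqrt f+\sqrt{(u-f)^+}$ and the Cauchy–Schwarz inequality,

$$\rho(u)\le\rho(f)+\sqrt{C/N}\le1-\tfrac12H^2(\theta)+\sqrt C/n.$$

As $f\le u$ at every observation and $1+y\le e^y$, we obtain

$$e^{(L_n(\theta)-L_n(\theta^*))/2}\le R_n(u)\le N^{C+1}\rho(u)^n\le N^{C+1}\exp\Big(-\frac n2H^2(\theta)+\sqrt C\Big).$$

Take logarithms and use $1\le\log N\le3\log(n/c_n)$. This gives (2) with $K=6(C+1+\sqrt C)$. ∎

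**Proof of Proposition 4.** It suffices to show that every subsequence has a further subsequence along which the distance tends to zero. We may therefore assume that the limits in (4) exist. The kernels are continuous except at $\pm\sqrt3$, so $f(x;\theta_n)\to\bar f(x)$ for all but finitely many $x$. By Fatou's lemma,

$$\int\Big(\sqrt{\bar f}-\sqrt{f_*}\Big)^2\le\liminf_nH^2(\theta_n)=0.$$

Thus $\bar f=f_*$ almost everywhere. Integrating gives $\sum_{g\in J}\bar\pi_g=1$, so $\bar\pi_g=0$ for $g\notin J$.

Obtain $\theta_n'\in\Theta$ from $\theta_n$ by replacing all the proportions, and the locations and scales of the components in $J$, by their limits. Leave the other locations and scales unchanged. Then $\theta_n-\theta_n'\to0$, and $f(\cdot;\theta_n')=\bar f=f_*$ almost everywhere.

Finally, a density of the form (1) equals the larger of its two one-sided limits at every point. Two such densities that agree almost everywhere therefore agree everywhere. Hence $\theta_n'\in h(\theta^*)$, which completes the proof. ∎
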